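# Local Search for Weakly Coupled Causal Gaussian Networks: When Experimental Intervention Removes Every Spurious Optimum

Claude

*Autonomous unpublished manuscript*

Score-based learning of a directed acyclic graph (DAG) usually changes one edge at a time, while most consistency theorems concern an optimum that such a search may never find. In this article, we study all local optima of the Gaussian likelihood for experimental data, with a suitably tuned penalty on the number of edges. We assume weak coupling: the standardized coefficients are of a common order $b$, and $b$ times the maximum degree is below a small constant. Suppose that no two nonadjacent nodes share two neighbors. For $p\ge b^{-2}$ variables, order $b^{-2}\log p$ single-node interventions per variable then make the true DAG the only local optimum. Blockwise descent finds it from any starting point, and a Metropolis sampler mixes, in polynomial time. The condition on the graph is necessary. For any DAG that violates it, some weak coefficients on many disjoint copies create exponentially many spurious optima, however large the sample. We also determine the order of the fraction of experimental data that removes these optima for every weakly coupled graph.

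KEY WORDS: Coordinate descent; Experimental data; Hill climbing; Penalized likelihood; Rapid mixing; Structure learning.

## 1. INTRODUCTION

A causal Bayesian network represents direct effects by the edges of a directed acyclic graph (DAG). A standard way to estimate the graph is to optimize a penalized likelihood by adding, deleting, and reversing single edges (Heckerman, Geiger, and Chickering 1995). The same moves underlie Monte Carlo methods for structure learning (Madigan and York 1995).

Theory has mostly addressed other procedures. Van de Geer and Bühlmann (2013) and Aragam, Amini, and Zhou (2019) analyzed global optima. Chickering (2002) proved that greedy search over Markov equivalence classes is consistent, and Nandy, Hauser, and Maathuis (2018) treated high dimensions. Castelo and Kočka (2003) and Zhou and Chang (2023) also rely on moves within or between equivalence classes, and the latter authors proved rapid mixing for such a sampler. For search over individual DAGs, Xu et al. (2024) showed that a coordinate descent algorithm attains an asymptotically optimal objective value, which does not identify the graph. Deng et al. (2023) obtained global convergence of a gradient method for two variables.

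Experiments distinguish equivalent DAGs, so one may hope that they make single-edge search reliable. Fu and Zhou (2013) proposed such a search for a design that randomizes each variable in turn, and reported good results on 200 nodes. They proved that some local optimum of their penalized likelihood is consistent for a fixed number of variables. Whether this is the optimum that the search finds was left open. Later work gave reason for doubt: the interventional greedy search of Hauser and Bühlmann (2012) can be inconsistent (Wang et al. 2017). Consistent alternatives use invariance tests or orient edges in a separate stage (Wang et al. 2017; Ejaz and Bareinboim 2025).

In this article, we answer the question for weakly coupled Gaussian networks with coefficients of comparable size, using a penalty on the number of edges. Call a graph *weakly geodetic* if any two nonadjacent nodes have at most one common neighbor. On such graphs, the true DAG is the only local optimum as soon as the sample has the order needed by any method in the worst case. This holds although each experiment in the design of Fu and Zhou supplies only a fraction $1/p$ of the data. On every other graph, spurious optima can persist until the experimental fraction is of the order of the squared coupling, and beyond that order they disappear. To our knowledge, these are the first high-dimensional results that give exact recovery by single-edge likelihood search from an arbitrary initial DAG.

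Three earlier ideas enter the proofs. We control partial correlations by sums over walks (Malioutov, Johnson, and Willsky 2006; Anandkumar et al. 2012). Our choice of an edge to reverse adapts an argument of Chickering (1995). The passage from improving moves to rapid mixing follows Yang, Wainwright, and Jordan (2016) and Zhou and Chang (2023).

Section 2 formulates the problem, and Section 3 describes the algorithms. Section 4 states the results, and Section 5 discusses their limits. Proofs are given in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Causal Gaussian Networks and Designs

Let $\mathcal G$ be a DAG on $\{1,\dots,p\}$ with parent sets $\Pi_j^{\mathcal G}$ and a nonempty edge set $E$. Its *skeleton* is the undirected graph obtained by ignoring directions, and $\Delta$ is the maximum degree of the skeleton. The model is

$$X_j=\sum_{i\in\Pi_j^{\mathcal G}}\beta_{ij}X_i+\varepsilon_j,\qquad j=1,\dots,p, \tag{1}$$

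with independent $\varepsilon_j\sim\mathcal N(0,\sigma_j^2)$.

We observe independent rows $\mathbf x_1,\dots,\mathbf x_n$. Row $h$ has a known, possibly empty, set of targets $T_h$. For $j\in T_h$, equation (1) is replaced by an independent draw from $\mathcal N(0,\tilde\sigma_j^2)$. Write

$$\mathcal O_j=\{h:j\notin T_h\},\qquad n_{-j}=|\mathcal O_j|,\qquad \theta_{ij}=\beta_{ij}\sigma_i/\sigma_j,\qquad \tau_j=\tilde\sigma_j^2/\sigma_j^2 .$$

Let $m_{ij}$ be the number of rows in which exactly one of $i$ and $j$ is a target. The *single-node design* of Fu and Zhou (2013) targets each variable alone in $m_0$ rows, so that $n=m_0p$ and $m_{ij}=2m_0$.

### 2.2 Penalized Log-Likelihood

Let $\mathrm{RSS}_j(S)$ be the residual sum of squares from regressing $X_j$ on $X_S$ in the rows $\mathcal O_j$. Let $\mathcal D_s$ be the set of DAGs with at most $s$ parents per node, where $\Delta\le s\le p-1$. The choice $s=p-1$ imposes no restriction. We minimize over $\mathcal D_s$ the penalized negative profile log-likelihood

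$$V(\mathcal H)=\sum_{j=1}^p\frac{n_{-j}}2\log \mathrm{RSS}_j\big(\Pi_j^{\mathcal H}\big)+\lambda|\mathcal H|, \tag{2}$$

where $|\mathcal H|$ is the number of edges. This is the objective of Fu and Zhou with the edge count in place of their adaptive $L_1$ penalty.

Two DAGs in $\mathcal D_s$ are *neighbors* if they differ by the addition, deletion, or reversal of one edge. A DAG is a *local minimizer* if no neighbor has a smaller value of $V$.

## 3. LOCAL SEARCH ALGORITHMS

### 3.1 Single-Edge Update

For a covariance matrix $\mathbf M$, let $M_{uv\cdot S}$ and $\rho_{\mathbf M}(u,v|S)$ denote the partial covariance and partial correlation given $S$. Put

$$g(x)=-\log(1-x^2),\qquad \widehat{\mathbf M}^k=\frac1{n_{-k}}\sum_{h\in\mathcal O_k}\mathbf x_h\mathbf x_h^T,\qquad J_k(u,v|S)=g\big(\rho_{\widehat{\mathbf M}^k}(u,v|S)\big).$$

Adding $i$ to the parent set $S$ of $j$ lowers $V$ by $n_{-j}J_j(i,j|S)/2-\lambda$.

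Now let $\mathcal H'$ be obtained from $\mathcal H$ by replacing $j\to i$ with $i\to j$. With $P=\Pi_j^{\mathcal H}$ and $Q=\Pi_i^{\mathcal H}\setminus\{j\}$, we have $V(\mathcal H)-V(\mathcal H')=D_{\rm exp}+D_{\rm str}$, where

$$D_{\rm exp}=\frac{n_{-j}J_j(i,j|P)-n_{-i}J_i(i,j|P)}2,\qquad D_{\rm str}=\frac{n_{-i}}2\big\{J_i(i,j|P)-J_i(i,j|Q)\big\}. \tag{3}$$

The experimental term compares two sets of rows, and the structural term compares two parent sets. In the single-node design with $p$ large, $D_{\rm str}$ is typically much the larger term, but it is exactly zero when $P=Q$. We will show that $D_{\rm exp}$ always favors the true direction. On a weakly geodetic graph, some wrongly directed edge also has $D_{\rm str}\ge0$.

### 3.2 Description of the Algorithms

Each pair $\{i,j\}$ is a block with three states: no edge, $i\to j$, and $j\to i$.

**Algorithm 1. Blockwise Descent**

1. Choose any $\mathcal H\in\mathcal D_s$ and a tolerance $\zeta>0$.
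2. Visit every block once. Among the states that keep $\mathcal H$ in $\mathcal D_s$, find one minimizing $V$. Adopt it if $V$ decreases by more than $\zeta$.
3. Repeat Step 2 until a complete sweep makes no change.

**Algorithm 2. Metropolis Sampler for $\pi(\mathcal H)\propto e^{-V(\mathcal H)}$**

1. With probability $1/2$, do nothing. Otherwise, draw a block and one of its three states uniformly, and call the resulting graph $\mathcal H'$.
2. If $\mathcal H'\in\mathcal D_s$, move to it with probability $\min\{1,\pi(\mathcal H')/\pi(\mathcal H)\}$.

### 3.3 Choice of the Tuning Parameter

Suppose that $b\le|\theta_{ij}|\le\kappa b$ on all edges. Our results hold simultaneously for all

$$\frac{nb^2}{16\kappa^2}\le\lambda\le\frac{nb^2}4. \tag{4}$$

The value of $b$ need not be known. On the event in Theorem 1 below, the choice

$$\hat\lambda=\frac1{4\kappa^2}\max_{i\ne j}\frac{n_{-j}}2J_j(i,j|\varnothing)$$

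satisfies (4), by Lemma 3. It is a fixed fraction of the largest gain from one edge, in the spirit of the difference ratio criterion of Fu and Zhou.

## 4. PROPERTIES OF THE LOCAL OPTIMA

Fix $\kappa\ge1$. The following conditions involve a small constant $\delta$.

- **(C1)** $b\le|\theta_{ij}|\le\kappa b$ for all $(i,j)\in E$, and $\kappa^{-1}\le\tau_j\le\kappa$ for all $j$.
- **(C2)** $b\Delta\le\delta$.
- **(C3)** Each variable is a target in at most $\delta n$ rows.
- **(C4)** $n\ge\delta^{-2}\max\{b^{-4}\log p,\ b^{-2}s\log(ep/s)\}$.
- **(C5)** $m_{ij}\ge m\ge\delta^{-2}b^{-2}\log p$ for all $(i,j)\in E$.

In the single-node design, (C3)–(C5) hold with $s=p-1$ whenever $p\ge b^{-2}$ and $m_0\ge\delta^{-2}b^{-2}\log p$. Other designs may leave some variables without experimental data, provided that (C5) holds.

**Definition 1.** A node $v$ is *regular* if every other node that is not adjacent to $v$ has at most one common neighbor with $v$. A node is *protected* if it, its descendants, and the parents of all these nodes are regular.

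The skeleton is weakly geodetic exactly when all nodes are regular, and then all nodes are protected. Examples are forests, graphs without 4-cycles, and complete graphs. Let

$$\eta=\frac{mb^2}{32\kappa^2}.$$

**Theorem 1.** For every $\kappa$ there is $\delta>0$ such that, under (C1)–(C5), the following holds with probability at least $1-1/p$ for all $\lambda$ satisfying (4). If $\mathcal H\in\mathcal D_s$ has the wrong skeleton, or reverses an edge of $\mathcal G$ that points into a protected node, then $\mathcal H$ has a neighbor $\mathcal H'$ with

$$V(\mathcal H')\le V(\mathcal H)-\eta. \tag{5}$$

In particular, if the skeleton is weakly geodetic, then $\mathcal G$ is the only local minimizer of $V$.

A larger share of experimental data removes the restriction on the graph.

**Theorem 2.** There is $C\ge1$, depending only on $\kappa$, such that the following holds, with $\delta$ reduced if necessary so that $C\delta\le1/2$. Assume (C1)–(C5) and

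$$m/n\ge C(b\Delta)^2. \tag{6}$$

Then, on the event in Theorem 1, every $\mathcal H\ne\mathcal G$ in $\mathcal D_s$ has a neighbor satisfying (5), whatever the skeleton of $\mathcal G$.

**Corollary 1.** Assume (C1)–(C5) and (4). Assume also that the skeleton is weakly geodetic or that (6) holds. On the event in Theorem 1, the following statements hold for every initial DAG.

(a) Algorithm 1 with $0<\zeta<\eta$ returns $\mathcal G$. After its first two sweeps it makes $O(n|E|b^2/\zeta)$ updates, with a constant depending only on $\kappa$. For the single-node design with $m=2m_0$ and $\zeta=\eta/2$, this is $O(p|E|)$.

(b) We have $\pi(\mathcal G)\ge1-2p^{-2}$. Algorithm 2 is within total variation distance $\epsilon$ of $\pi$ after $12p^2\{np(1+b^2s)+\log(1/\epsilon)\}$ steps.

The next theorem shows that both the graph condition in Theorem 1 and the order $b^2$ in (6) are necessary.

**Theorem 3.** Let $\mathcal G_0$ be any DAG whose skeleton is not weakly geodetic. There are $\kappa$, $c>0$, and $b_0>0$, depending only on $\mathcal G_0$, such that for each $b\le b_0$ some parameters on $\mathcal G_0$ satisfy (C1) and (C2) and have the following property.

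Let $\mathcal G$ consist of a fixed number $r$ of disjoint copies of $\mathcal G_0$. Consider any designs in which each variable is a target in at most $cb^2n$ rows, and let $\lambda$ satisfy (4). With probability tending to one as $n\to\infty$, $V$ has at least $2^r-1$ local minimizers that are not Markov equivalent to $\mathcal G$.

The single-node design meets the hypothesis of Theorem 3 once $p\ge1/(cb^2)$.

*Remark 1.* The order of $m_0$ is optimal over the class in Theorem 1 when $\kappa\ge2$. Take $\lfloor p/2\rfloor$ disjoint edges and $\tilde\sigma_j=1$. On one pair, compare the model $X_1=\varepsilon_1$, $X_2=bX_1+\varepsilon_2$ with unit noise variances to its observationally equivalent reversal. Both have standardized coefficient $b$. The Kullback–Leibler divergence from the first to the second is at most $b^2/2$ under intervention on either node, and zero under other interventions. Reverse all pairs except one, chosen uniformly. By Fano's inequality, any estimator errs with probability at least $1-(m_0b^2+\log2)/\log\lfloor p/2\rfloor$.

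*Remark 2.* Experiments help the optimization as well as the identification. Let $\mathcal G$ be $1\to3\leftarrow2$, with purely observational data satisfying (C1), (C2), and (C4). At $1\leftarrow3\to2$, both reversals leave $V$ unchanged by (3), and all additions and deletions increase it by Lemma 3. The search therefore stops outside the true equivalence class.

*Remark 3.* Join each pair of nodes independently with probability $d/p$, and direct the edges by a fixed ordering. The expected number of unprotected nodes is at most $d^4(1+d)e^d/2$, independently of $p$. Indeed, an irregular node lies on a 4-cycle, and the expected number of 4-cycles is at most $d^4/8$. Given a cycle, its nodes and their children number at most $4+4d$ on average. Each of them ends, on average, at most $\sum_\ell d^\ell/\ell!$ directed paths whose earlier nodes avoid the cycle. When (C1)–(C5) hold, every local minimizer is thus correct apart from the directions of edges into these few nodes.

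*Remark 4.* Suppose that each row targets each variable independently with probability $q\in[C(b\Delta)^2,\delta/2]$, and take $s=\Delta$. By Chernoff's bound, (C3)–(C6) below are met with high probability for $n$ of order $b^{-4}\log p$, where (C6) stands for inequality (6) with $m=qn$. Hence Theorem 2 also covers $n\ll p$.

## 5. DISCUSSION

For weakly coupled networks with comparable coefficients, we have determined when the interventional likelihood can be optimized one edge at a time. When each experiment is a small part of the data, the only structural obstruction is a pair of nonadjacent nodes with two common neighbors. An experimental fraction of the order of the squared coupling overcomes it.

The results have three limitations. First, $\delta$ is a small constant that we have not optimized, and we do not claim that it covers the simulations of Fu and Zhou. Under (C2), one could also recover the graph by thresholding correlations and then examining the experiments. Our contribution concerns the likelihood and the searches commonly applied to it, and strong coupling remains open.

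Second, the proof needs a penalty that is unchanged by reversals. It does not apply to the $L_1$ penalty, and it does not settle the convergence conjecture of Fu and Zhou for their coefficientwise iteration.

Third, Theorem 3 shows that spurious optima exist. It does not say how often a particular initialization leads to one.

## APPENDIX: PROOFS

Differences of $V$ are invariant under rescaling of the variables, so we take $\sigma_j=1$. Write $a=b\Delta$, and note that $b\le a\le\delta$. Except in the proof of Theorem 3, constants in $O(\cdot)$ depend only on $\kappa$, and $\delta$ is chosen sufficiently small.

Let $K_{uv}=\theta_{uv}+\theta_{vu}$ and $W_{uv}=|K_{uv}|$. The entries of $\mathbf W^\ell$ are at most $\kappa b(\kappa a)^{\ell-1}$, and its row sums are at most $(\kappa a)^\ell$. Define $\mathbf Z^{(t)}=\sum_{\ell\ge t}(3\kappa\mathbf W)^\ell$. Then

$$Z^{(2)}_{uv}=O(ab),\qquad \sum_uZ^{(2)}_{uv}=O(a^2). \tag{A.1}$$

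Suppose that $v$ is regular. Let $w_\ell$ be the maximum of $(\mathbf W^\ell)_{uv}$ over $u\ne v$ not adjacent to $v$, so that $w_1=0$. At most one neighbor of such a $u$ is adjacent to $v$. Conditioning on the first step of a walk gives

$$w_\ell\le\kappa a\,w_{\ell-1}+(\kappa b)^2(\kappa a)^{\ell-2}.$$

Hence $w_\ell\le(\ell-1)(\kappa b)^2(\kappa a)^{\ell-2}$, and

$$Z^{(3)}_{uv}=O(ab^2)\quad\text{if $v$ is regular and $u\ne v$ is not adjacent to $v$.} \tag{A.2}$$

A common neighbor $k$ of $u$ and $v$ is a *collider* if $u\to k\leftarrow v$. Colliders refer to $\mathcal G$ unless stated otherwise. Let $\boldsymbol\Sigma^h$ be the covariance matrix of row $h$, and let $\mathbf M^j=\mathbb E\widehat{\mathbf M}^j$.

**Lemma 1.** Assume (C1)–(C3), and let $\mathbf M=\mathbf M^j$ for any $j$. For every set $S$ and distinct $u,v\notin S$,

$$M_{uu\cdot S}=1+O(\delta),\qquad M_{uv\cdot S}=K_{uv}\{1+O(\delta)\}+O\big(Z^{(2)}_{uv}\big).$$

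If $u$ and $v$ are nonadjacent, then, summing over their common neighbors $k$,

$$M_{uv\cdot S}=\sum_kK_{uk}K_{kv}\big[1\{k\text{ is not a collider}\}-1\{k\in S\}+O(\delta)\big]+O\big(Z^{(3)}_{uv}\big).$$

*Proof.* Solving the structural equations expresses $\Sigma^h_{uv}$ as a sum over walks $u\leftarrow\cdots\leftarrow t\to\cdots\to v$. Each walk contributes the product of its coefficients times a weight. The weight is zero if an edge of the walk points into $T_h$. Otherwise, it is $\tau_t$ if $t\in T_h$ and one if not.

After averaging over $\mathcal O_j$, every weight lies in $[0,\kappa]$. By (C3), the weight of a walk with at most two edges is $1+O(\delta)$.

Split $\mathbf M=\mathbf D+\mathbf L$ into its diagonal and off-diagonal parts. Then $D_{uu}=1+O(\delta)$, and $|\mathbf L|\le\kappa\sum_{\ell\ge1}\mathbf W^\ell$ entrywise. The Neumann series gives

$$M_{uv\cdot S}=M_{uv}-\sum_{t\ge0}(-1)^t\,\mathbf L_{uS}\mathbf D_S^{-1}\big(\mathbf L_{SS}\mathbf D_S^{-1}\big)^t\mathbf L_{Sv}.$$

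Expand each factor $\mathbf L$ into walks, and use $D_{kk}^{-1}\le2$. The terms of total length $\ell\ge1$ are bounded by

$$\sum_{t=1}^{\ell}\binom{\ell-1}{t-1}(2\kappa)^t(\mathbf W^\ell)_{uv}\le(3\kappa)^\ell(\mathbf W^\ell)_{uv}.$$

Retaining the terms of length at most one, or at most two, proves the claims. □

**A concentration event.** For an edge $i\to j$ of $\mathcal G$, let $R_+=\mathcal O_j\setminus\mathcal O_i$ and $R_-=\mathcal O_i\setminus\mathcal O_j$. Thus $|R_+|+|R_-|=m_{ij}$. With probability at least $1-1/p$, the following bounds hold for all $k$ and all edges.

- **(E1)** Every entry of $\widehat{\mathbf M}^k-\mathbf M^k$ is $O(\delta b^2)$.
- **(E2)** Every principal submatrix of $\widehat{\mathbf M}^k-\mathbf M^k$ of order at most $s+1$ has operator norm $O(\delta b)$.
- **(E3)** Every entry of $\sum_{h\in R_\pm}(\mathbf x_h\mathbf x_h^T-\boldsymbol\Sigma^h)$ is $O(\delta b\,m_{ij})$.

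To see this, note that each $\boldsymbol\Sigma^h$ has operator norm $O(1)$. For fixed unit vectors $\mathbf y,\mathbf z$, the products $(\mathbf y^T\mathbf x_h)(\mathbf z^T\mathbf x_h)$ are therefore independent and uniformly subexponential. By Bernstein's inequality (Vershynin 2018, theorem 2.8.1), a centered sum of at most $N$ of them is $O(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$.

For (E1) and (E3), take $t$ to be a large multiple of $\log p$, and use a union bound with (C4) and (C5). For (E2), take $t$ to be a large multiple of $s\log(ep/s)\ge\log p$. The union is then over all index sets and over $1/4$-nets of size at most $9^{s+1}$. Only (E3) uses (C5). We work on this event until the proof of Theorem 3.

Let $\mathbf r_u$ be the coefficient vector of the residual of $u$ given $S$. It has entry one at $u$ and entries $-\boldsymbol\gamma_u=-\mathbf M_{SS}^{-1}\mathbf M_{Su}$ on $S$. Along any differentiable path of positive definite matrices,

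$$\frac d{dt}M_{uv\cdot S}=\mathbf r_u^T\dot{\mathbf M}\,\mathbf r_v. \tag{A.3}$$

Consider any convex combination of the matrices $\mathbf M^k$ and $\widehat{\mathbf M}^k$, restricted to at most $\Delta+1$ nodes. By the walk expansion and (E1), its diagonal entries are $1+O(\delta)$ and its off-diagonal entries are $K_{uv}+O(\delta b)$. Its off-diagonal absolute row sums are $O(a)$. For such a matrix it follows that

$$\|\boldsymbol\gamma_u\|_1=O(a),\qquad\|\boldsymbol\gamma_u\|_\infty=O(b). \tag{A.4}$$

**Lemma 2.** Let $\rho=\rho_{\widehat{\mathbf M}^k}(u,v|S)$ for any $k$.

(a) If $|S|\le s-1$, then $\rho=K_{uv}+O(\delta b)$.

(b) If $|S|\le\Delta-1$ and $u,v$ are nonadjacent, then $|\rho|=O(Z^{(2)}_{uv}+\delta b^2)$.

(c) In (b), suppose also that $u$ or $v$ is regular. Suppose that they have a common neighbor that is either a collider outside $S$ or a noncollider in $S$. Then $|\rho|=O(\delta b^2)$.

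*Proof.* Integrate (A.3) along the segment from $\mathbf M^k$ to $\widehat{\mathbf M}^k$.

In (a), the relevant submatrices are within $O(\delta)$ of the identity in operator norm. Thus $\|\mathbf r_u\|_2\le2$, and by (E2) the partial covariances and variances change by $O(\delta b)$.

In (b) and (c), (A.4) gives $\|\mathbf r_u\|_1\le2$, and by (E1) they change by $O(\delta b^2)$.

Now apply Lemma 1 with (A.1) and (A.2). In (c), the common neighbor is unique and its two indicators cancel. □

**Lemma 3.** Let $|S|\le s-1$. The gain $n_{-j}J_j(i,j|S)/2$ lies in $[3nb^2/8,\ \kappa^2nb^2]$ if $i$ and $j$ are adjacent in $\mathcal G$. It is at most $nb^2/(32\kappa^2)$ otherwise.

Consequently, under (4), adding an edge between nodes adjacent in $\mathcal G$ lowers $V$ by at least $nb^2/(32\kappa^2)$. So does deleting an edge between nodes not adjacent in $\mathcal G$.

*Proof.* Use Lemma 2(a), $g(x)=x^2+O(x^4)$, and $(1-\delta)n\le n_{-j}\le n$. □

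In the next two lemmas, $\mathcal H$ and $\mathcal H'$ are DAGs with the true skeleton. They differ only in that $\mathcal H$ contains $j\to i$ and $\mathcal H'$ contains $i\to j$, where $i\to j$ is an edge of $\mathcal G$. The sets $P$ and $Q$ are those in (3).

**Lemma 4.** $D_{\rm exp}\ge m_{ij}b^2/(4\kappa)$.

*Proof.* For $0\le t\le1$, define

$$N_t=(1-t)n_{-i}+tn_{-j},\qquad N_t\mathbf M_t=(1-t)n_{-i}\widehat{\mathbf M}^i+tn_{-j}\widehat{\mathbf M}^j.$$

Let $\rho=\rho_{\mathbf M_t}(i,j|P)$ and $F(t)=N_t\,g(\rho)$. Then $2D_{\rm exp}=F(1)-F(0)$.

Let $\tilde{\mathbf r}_i$ and $\tilde{\mathbf r}_j$ be the residual vectors given $P$ under $\mathbf M_t$, each divided by the square root of its partial variance. Since $\rho$ is invariant under scaling of $\mathbf M_t$, (A.3) gives

$$F'(t)=\sum_{h\in R_+}\ell(\mathbf x_h\mathbf x_h^T)-\sum_{h\in R_-}\ell(\mathbf x_h\mathbf x_h^T),$$

where

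$$\ell(\mathbf Y)=g(\rho)+\frac{\rho}{1-\rho^2}\Big\{2\tilde{\mathbf r}_i^T\mathbf Y\tilde{\mathbf r}_j-\rho\big(\tilde{\mathbf r}_i^T\mathbf Y\tilde{\mathbf r}_i+\tilde{\mathbf r}_j^T\mathbf Y\tilde{\mathbf r}_j\big)\Big\}.$$

Suppose that $\mathbf Y$ has diagonal entries $O(1)$ and off-diagonal entries $O(b)$. By (A.4),

$$\mathbf r_u^T\mathbf Y\mathbf r_v=Y_{uv}+O(ab),\qquad u,v\in\{i,j\}. \tag{A.5}$$

Taking $\mathbf Y=\mathbf M_t$ shows that the partial variances are $1+O(\delta)$. It also shows that $\rho=\theta+O(\delta b)$, where $\theta=\theta_{ij}$.

By the walk expansion, the triple $(\Sigma^h_{ii},\Sigma^h_{jj},\Sigma^h_{ij})$ equals $(\tau_i,1,\tau_i\theta)$ for $h\in R_+$ and $(1,\tau_j,0)$ for $h\in R_-$, up to $O(ab)$. Taking $\mathbf Y=\boldsymbol\Sigma^h$ in (A.5) yields

$$\ell(\boldsymbol\Sigma^h)=\begin{cases}\tau_i\theta^2+O(\delta b^2),&h\in R_+,\\-\tau_j\theta^2+O(\delta b^2),&h\in R_-.\end{cases}$$

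The function $\ell$ is affine, and the coefficients of its linear part have absolute sum $O(b)$. By (E3), replacing each $\mathbf x_h\mathbf x_h^T$ with $\boldsymbol\Sigma^h$ changes $F'(t)$ by $O(\delta b^2m_{ij})$. This bound is deterministic on the event, so the dependence of $\ell$ on the data causes no difficulty. Therefore

$$F'(t)\ge m_{ij}b^2\{\kappa^{-1}-O(\delta)\}\ge m_{ij}b^2/(2\kappa).\qquad\square$$

**Lemma 5.** $D_{\rm str}\ge-O(na^2b^2)$. If $i$ and $j$ are regular and $P\subseteq\Pi_j^{\mathcal G}$, then $D_{\rm str}\ge0$.

*Proof.* If $u\in P$ is adjacent to $i$, then $u\in Q$, because otherwise $\mathcal H$ contains the cycle $i\to u\to j\to i$. If $v\in Q$ is adjacent to $j$, then $v\in P$, because otherwise $\mathcal H'$ contains the cycle $j\to v\to i\to j$. Thus no node of $P\setminus Q$ is adjacent to $i$, and no node of $Q\setminus P$ is adjacent to $j$.

All partial correlations below are computed from $\widehat{\mathbf M}^i$, and $J=J_i$. Starting from $P\cap Q$, we enlarge the conditioning set one node at a time, once toward $P$ and once toward $Q$.

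*Adding $u\in P\setminus Q$ to a set $S$.* Put

$$x=\rho(i,u|S),\quad x'=\rho(i,u|S\cup\{j\}),\quad y=\rho(i,j|S),\quad z=\rho(j,u|S).$$

Computing the residual variance of $i$ given $S\cup\{j,u\}$ in two orders gives

$$J(i,j|S\cup\{u\})-J(i,j|S)=g(x')-g(x),\qquad x'=\frac{x-yz}{\sqrt{(1-y^2)(1-z^2)}}. \tag{A.6}$$

By Lemma 2(a), $|y|$ and $|z|$ lie in $[b/2,2\kappa b]$. Hence $x'-x=O(b^2)$, and convexity of $g$ shows that the increment is at least $-O(b^2|x|)$.

Under the additional hypotheses, $j$ is a collider between $i$ and $u$, and $j\notin S$. Lemma 2(c) gives $|x|=O(\delta b^2)$. Then $|x'|\ge b^2/4-|x|\ge|x|$, so the increment is nonnegative.

*Adding $v\in Q\setminus P$ to a set $S$.* Now put

$$x=\rho(j,v|S),\quad x'=\rho(j,v|S\cup\{i\}),\quad y=\rho(i,j|S),\quad z=\rho(i,v|S).$$

Again (A.6) holds, with $v$ in place of $u$. Convexity at $x'$ shows that the increment is at most $O(b^2|x'|)$.

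Since $i\to j$ in $\mathcal G$, the node $i$ is not a collider between $v$ and $j$. If $j$ is regular, Lemma 2(c) gives $|x'|=O(\delta b^2)$. Then $|x|\ge b^2/4-|x'|\ge|x'|$, so the increment is nonpositive.

The difference $J(i,j|P)-J(i,j|Q)$ is the sum of the first increments minus the sum of the second. This proves the second claim.

For the first claim, Lemma 2(b) and (A.1) bound the sum of the relevant values $|x|$ and $|x'|$ by $O(a^2+\Delta\delta b^2)=O(a^2)$. □

*Proof of Theorem 1.* Note that $\eta\le nb^2/(32\kappa^2)$. If $\mathcal H$ has an edge outside the true skeleton, deleting it gives (5) by Lemma 3.

If $\mathcal H$ has no such edge but misses a true adjacency, add that edge in the direction given by a topological sort of $\mathcal H$. The result lies in $\mathcal D_s$ because $s\ge\Delta$. Lemma 3 again gives (5).

It remains to treat an $\mathcal H$ with the true skeleton. Call a node *faulty* if $\mathcal H$ reverses an edge of $\mathcal G$ that points into it. Suppose that some protected node is faulty. Descendants of protected nodes are protected, so we may choose a protected faulty node $j$ with no faulty proper descendant in $\mathcal G$.

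All edges from $j$ to its true children are then correct in $\mathcal H$, so $\Pi_j^{\mathcal H}\subseteq\Pi_j^{\mathcal G}$. Among the true parents of $j$ that are children of $j$ in $\mathcal H$, let $i$ be the first in a topological sort of $\mathcal H$.

We claim that the edge $j\to i$ is the only directed path from $j$ to $i$ in $\mathcal H$. Any other path starts in one of two ways.

- It steps to another true parent of $j$. That node comes after $i$ in the sort and cannot lead to $i$.
- It steps to a true child of $j$. No proper descendant of $j$ is faulty, so every edge of $\mathcal H$ that leaves such a node is correctly directed. The path stays among the proper descendants of $j$ and never reaches $i$.

Reversing $j\to i$ therefore gives a DAG $\mathcal H'\in\mathcal D_s$. Since $j$ is protected, both $i$ and $j$ are regular. By (3) and Lemmas 4 and 5,

$$V(\mathcal H)-V(\mathcal H')\ge mb^2/(4\kappa)\ge\eta.$$

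If all nodes are protected, no DAG other than $\mathcal G$ is a local minimizer. Since $\mathcal D_s$ is finite, $\mathcal G$ is the global minimizer. □

*Proof of Theorem 2.* A wrong skeleton is handled as above. Otherwise, choose any faulty $j$ with no faulty proper descendant, and choose $i$ as before. The proof that the reversal is acyclic did not use regularity. Lemmas 4 and 5 give

$$V(\mathcal H)-V(\mathcal H')\ge mb^2/(4\kappa)-O(na^2b^2).$$

This is at least $\eta$ under (6), provided that $C$ is large enough. The implied constant does not increase when $\delta$ is reduced. □

*Proof of Corollary 1.* (a) By Lemma 3, the first sweep removes all edges outside the true skeleton, and the second supplies all missing adjacencies. The skeleton does not change afterward.

By Lemma 2(a), each edge contributes $O(nb^2)$ to the log-likelihood. Hence $V$ varies by $O(n|E|b^2)$ over the DAGs with the true skeleton. Each update lowers $V$ by more than $\zeta$, which bounds the number of updates. At termination no neighbor satisfies (5), so the output is $\mathcal G$.

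(b) For each $\mathcal H\ne\mathcal G$, choose a neighbor $\phi(\mathcal H)$ satisfying (5). Iterating $\phi$ leads to $\mathcal G$. For small $\delta$, (C5) gives $e^\eta\ge p^4$. Each DAG has at most $p^2$ neighbors, so

$$\sum_{\mathcal H:\ \phi^k(\mathcal H)=\mathcal H'}\pi(\mathcal H)\le p^{-2k}\pi(\mathcal H').$$

Taking $\mathcal H'=\mathcal G$ and summing over $k\ge1$ gives $\pi(\mathcal G)\ge1-2p^{-2}$.

For a function $f$ on $\mathcal D_s$, put $d(\mathcal H)=f(\mathcal H)-f(\phi(\mathcal H))$. Summing along the path to $\mathcal G$ and applying the Cauchy–Schwarz inequality gives

$$\{f(\mathcal H)-f(\mathcal G)\}^2\le2\sum_k2^kd(\phi^k(\mathcal H))^2.$$

Therefore

$$\mathrm{var}_\pi f\le2\sum_{k\ge0}(2p^{-2})^k\sum_{\mathcal H\ne\mathcal G}\pi(\mathcal H)d(\mathcal H)^2\le4\sum_{\mathcal H\ne\mathcal G}\pi(\mathcal H)d(\mathcal H)^2.$$

Algorithm 2 moves from $\mathcal H$ to $\phi(\mathcal H)$ with probability at least $1/(3p^2)$. Its spectral gap is thus at least $1/(12p^2)$.

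By (E2), all partial variances entering $V$ lie in $[1/2,2]$. Hence $V(\mathcal H)-V(\mathcal G)\le np(1+b^2s)$ for every $\mathcal H$. A lazy reversible chain with gap $\gamma$, started at $\mathcal H$, is within total variation distance $\frac12\pi(\mathcal H)^{-1/2}e^{-\gamma t}$ of $\pi$ after $t$ steps (Levin and Peres 2017, chap. 12). The claim follows. □

*Proof of Theorem 3.* Let $\mathcal G_0$ have $p_0$ nodes. Set $\kappa=4p_0^2$ and $\theta=\kappa b$, and take all $\sigma_j=\tilde\sigma_j=1$. Constants now depend on $\mathcal G_0$. For small $b_0$ and $c$, conditions (C1)–(C3) will hold.

Lemma 3 then applies with probability tending to one. At any DAG with the true skeleton, all additions and deletions increase $V$. Over such DAGs, $V$ is a sum over the copies of $\mathcal G_0$. It therefore suffices to study reversals within one copy.

*Step 1: Expansion of the score.* For an acyclic orientation $\mathcal H$ of the skeleton of $\mathcal G_0$, let $\chi_{\mathcal H}(y,k,z)$ indicate that $y\to k\leftarrow z$ in $\mathcal H$. For nonadjacent $y,z$, define

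$$e_{\mathcal H}(y,z)=\sum_kK_{yk}K_{kz}\{\chi_{\mathcal H}(y,k,z)-\chi_{\mathcal G_0}(y,k,z)\}.$$

Let $\Phi(\mathcal H)$ be the sum of $e_{\mathcal H}(y,z)^2$ over unordered nonadjacent pairs. We claim that, when all coefficients are at most $\theta$ in absolute value,

$$\frac2n\{V(\mathcal H)-V(\mathcal G_0)\}=\Phi(\mathcal H)+O(\theta^5+c\theta^4)+o_p(1). \tag{A.7}$$

First replace every $\widehat{\mathbf M}^j$ by the observational covariance $\boldsymbol\Sigma$, and every $n_{-j}$ by $n$. The left side becomes

$$\sum_z\log\Sigma_{zz\cdot\Pi_z^{\mathcal H}}-\log\det\boldsymbol\Sigma.$$

Fix a topological sort of $\mathcal H$, and add the remaining predecessors of each $z$ to its conditioning set one at a time. The expression becomes a sum of terms $g(\rho_{\boldsymbol\Sigma}(y,z|S))$, one for each nonadjacent pair with $y$ before $z$. Here $S$ contains $\Pi_z^{\mathcal H}$ and consists of predecessors of $z$.

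A common neighbor of $y$ and $z$ lies in $S$ exactly when it is not a collider in $\mathcal H$. Lemma 1 applies to $\boldsymbol\Sigma$ with $\delta=O(\theta)$. It gives $\rho_{\boldsymbol\Sigma}(y,z|S)=e_{\mathcal H}(y,z)+O(\theta^3)$, so the sum is $\Phi(\mathcal H)+O(\theta^5)$.

Next restore the design, and put $q=cb^2$. On the copy, $\mathbf M^j-\boldsymbol\Sigma$ has diagonal entries $O(q)$ and off-diagonal entries $O(q\theta)$. By (A.3), each partial correlation changes by $O(q\theta)$.

Up to a term free of $\mathcal H$, the quantity $2V/n$ is a sum of terms $-(n_{-j}/n)g(\rho)$ with $\rho=O(\theta)$ and $n_{-j}/n=1-O(q)$. The design therefore contributes $O(q\theta^2)=O(c\theta^4)$. Sampling contributes $o_p(1)$, which proves (A.7).

*Step 2: Choice of coefficients.* Let $u,v$ be nonadjacent, with common neighbors $k_1,k_2$. If $k_1$ and $k_2$ are also nonadjacent, the four nodes induce a 4-cycle, which contains a collider. In that case, exchange the two pairs if necessary so that $k_1$ or $k_2$ is a collider between $u$ and $v$.

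Give the four edges between $\{u,v\}$ and $\{k_1,k_2\}$ coefficients $\pm\theta$, and call them *heavy*. Choose the product of their signs to be positive if exactly one of $k_1,k_2$ is a collider in $\mathcal G_0$, and negative otherwise. Give all other edges the coefficient $b$.

Let $\mathcal R$ be the set of acyclic orientations in which both $k_1$ and $k_2$ have the opposite collider status, between $u$ and $v$, to their status in $\mathcal G_0$. By the choice of signs, the two heavy paths cancel in $e_{\mathcal H}(u,v)$ for every $\mathcal H\in\mathcal R$.

*Step 3: A good orientation in $\mathcal R$.* Define $\mathcal H_0\in\mathcal R$ by an ordering of all nodes that starts as follows.

- If only $k_1$ is a collider in $\mathcal G_0$, start with $(k_1,u,v,k_2)$. The case of $k_2$ is symmetric.
- If both are colliders, start with $(k_1,k_2,u,v)$.
- If neither is a collider, start with $(u,v,k_1,k_2)$.

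The only other nonadjacent pair that can be joined by two heavy edges is $\{k_1,k_2\}$. In the first case, $u$ and $v$ are noncolliders for this pair in both graphs. In the second case, their two contributions cancel because the product of the signs is negative. In the third case, $k_1$ and $k_2$ are adjacent.

Every remaining path of length two contributes at most $\theta^2/\kappa$ in absolute value. Hence

$$\Phi(\mathcal H_0)\le p_0^4\theta^4/\kappa^2=\theta^4/16.$$

*Step 4: The barrier.* Let $\partial\mathcal R$ consist of the orientations outside $\mathcal R$ that are one reversal away from $\mathcal R$. A reversal changes the status of at most one of $k_1,k_2$. Thus, for $\mathcal H\in\partial\mathcal R$, exactly one heavy path contributes to $e_{\mathcal H}(u,v)$, and

$$\Phi(\mathcal H)\ge(\theta^2-p_0\theta^2/\kappa)^2\ge\theta^4/2.$$

Choose $b_0$ and $c$ so small that the $O(\cdot)$ term in (A.7) is below $\theta^4/5$ in absolute value. With probability tending to one, every orientation in $\partial\mathcal R$ then has a larger value of $V$ than both $\mathcal H_0$ and $\mathcal G_0$.

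A minimizer of $V$ within $\mathcal R$ is consequently a local minimizer. A minimizer outside $\mathcal R$ does not belong to $\partial\mathcal R$, so it is a local minimizer as well.

Choosing one of the two in each copy gives $2^r$ local minimizers. All but at most one of them use $\mathcal R$ in some copy. They then differ from $\mathcal G$ in a collider between nonadjacent nodes, and so are not Markov equivalent to $\mathcal G$. □
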